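# Monotone Runs and the Rarest Ordering of Consecutive Level Spacings: a $(k!)^{-3/2}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative order of $k$ consecutive level spacings is determined by their ratios, and for uncorrelated levels every ordering has probability $1/k!$. For the bulk limit of the Gaussian unitary ensemble (GUE), and more generally for the $\mathrm{Sine}_\beta$ process at any fixed $\beta>0$, we prove that $k$ consecutive spacings increase with probability $(C_\beta+o(1))^k(k!)^{-3/2}$ as $k\to\infty$. Here $C_\beta$ is an explicit function of $\beta$ divided by a universal variational constant, and $1.876<C_2<1.884$. The rarest ordering obeys the same law with a strictly smaller constant, so it is not monotone for large $k$. As applications we determine the spacing profile and the gap ratio distribution inside a long run. We also show that the longest increasing run in the circular $\beta$ ensemble of $N$ levels has length asymptotic, in probability, to $\frac23\log N/\log\log N$.

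*1. Introduction.* The ratios $r_j=s_{j+1}/s_j$ of consecutive level spacings are a standard diagnostic of quantum chaos, since they can be read off a spectrum without unfolding [1, 2]. Nishigaki [3] obtained the exact GUE law of two consecutive spacings and of their ratio from a Jánossy density, and later studied its finite-size corrections [4]. The smaller and the larger of two adjacent spacings [5] and the extreme spacings of a spectrum [6] have also been studied.

A single ratio exceeds 1 with probability $1/2$, by reflection symmetry. How likely is it that many successive ratios exceed 1? More generally, let $P_k(\sigma)$ be the probability that $s_j$ has rank $\sigma(j)$ among $s_1,\dots,s_k$ for every $j$. How small can $P_k(\sigma)$ be, and is the monotone ordering the rarest?

For Poisson levels $P_k(\sigma)=1/k!$, and patterns of rises and falls are well understood [7]. The longest increasing run among $N$ spacings then has length asymptotic to $\log N/\log\log N$ [8]. We know of no corresponding result for random matrices. The closest work is that of Feldheim, Feldheim, and Nitzan [9] on stationary Gaussian sequences whose spectral density vanishes like a power at the origin. They showed that the log-probability of $k$ successive positive values is $-k\log k$ up to constant factors. The differences $s_{j+1}-s_j$ are not Gaussian, and we seek both the coefficient of $k\log k$ and the next term.

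This article proves that for the $\mathrm{Sine}_\beta$ process [10, 11] at any fixed $\beta>0$, as $k\to\infty$,

$$
P_k(\mathrm{id})=\frac{(B_\beta/\kappa_\uparrow+o(1))^k}{(k!)^{3/2}},\qquad
\min_\sigma P_k(\sigma)=\frac{(B_\beta/\kappa_*+o(1))^k}{(k!)^{3/2}},
\tag{1}
$$

where

$$
B_\beta=e^{-5/2}\,\Gamma(1+\beta/2)\,(2e/\beta)^{(\beta+1)/2}.
$$

The constants $\kappa_\uparrow<\kappa_*$, defined in Eq. (11), do not depend on $\beta$. The case $\beta=2$ is the sine-kernel process of Ref. [3], and $B_2=1/e$.

Heuristically, a coherent variation of size $\delta$ across $k$ spacings costs a Coulomb energy of order $k^2\delta^2$ and leaves a phase volume $\delta^k/k!$. The two balance at $\delta\sim k^{-1/2}$, which explains the exponent $3/2$. The proof borrows Johansson's change of variables [12], the separation of macroscopic and microscopic costs familiar from Leblé and Serfaty [13], the methods of Stieltjes and Sturm [14], and the estimation of volumes by exponential variables [15].

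In Sect. 2 we estimate the joint density of $k$ spacings to within a factor $e^{o(k)}$. In Sect. 3 we derive Eq. (1) and bound its constants. In Sect. 4 we apply the estimates to the shape and length of monotone runs.

*2. Joint density of many consecutive spacings.* Take the circular $\beta$ ensemble $\mathrm{C}\beta\mathrm{E}_N$ with unit mean spacing, seen from one of its levels:

$$
0=x_0<x_1<\dots<x_{N-1}<N,\qquad x_{j+N}=x_j+N .
$$

Put $s_j=x_j-x_{j-1}$, $u_j=x_j-j$, and $z_{ij}=(u_j-u_i)/(j-i)$. The spacings are cyclically stationary, so $\mathbb Eu_j=0$. The density of $(x_1,\dots,x_{N-1})$ is $M_Ne^{-\beta H}$, where

$$
H(x)=\sum_{i=0}^{N-1}\sum_{j>i}V(z_{ij}),\qquad V(z)=z-\log(1+z).
\tag{2}
$$

Indeed, $\sum_i z_{i,i+d}=0$ for each $d$, and Euler's product for the sine turns $e^{-H}$ into the Vandermonde modulus divided by its lattice value $N^{N/2}$. With Dyson's constant $Z_N=\Gamma(1+\beta N/2)/\Gamma(1+\beta/2)^N$ [16],

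$$
M_N=\frac{(N-1)!\,N^{\beta N/2}}{N^{N-1}Z_N}=e^{aN+O(\log N)},\qquad
e^a=e^{-1}\Gamma(1+\beta/2)(2e/\beta)^{\beta/2}.
$$

The function $V$ is convex and nonnegative, and

$$
V(z')=V(z)+z\nu+V(\nu)\quad\text{if}\quad 1+z'=(1+z)(1+\nu).
\tag{3}
$$

We write $N=\infty$ for the $\mathrm{Sine}_\beta$ process of unit density seen from a typical level, that is, under its Palm measure. The point processes converge as $N\to\infty$ [10], and their local counts are uniformly integrable by the proof of Lemma 1. Hence the laws of $(s_1,\dots,s_k)$ converge. The limit has no ties, because its points in a bounded interval have a joint density given the exterior [17]. It therefore suffices to prove estimates uniformly in finite $N$.

Except in Lemma 1, we assume $k^2\le N<\infty$, and all error terms are uniform in $N$. Constants $C,c>0$ may depend on $\beta$ and on fixed test functions. We write $\langle x\rangle=k+|x|$.

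The first lemma refines the variance argument of Najnudel and Virág [18].

**Lemma 1.** *For all $N\ge2$, $j\in\mathbb Z$, $t\ge1$, and $0<\epsilon\le1$,*

$$
\mathbb P(|u_j|>t)\le Ce^{-ct^2/\log(2+|j|+t)},\qquad \mathbb P(s_1<\epsilon)\le C\epsilon .
$$

*Proof.* Let $\mathcal N(\ell)$ count the levels in $(0,\ell]$ of the rotation-invariant ensemble. For the characteristic polynomial $X_M$ of $\mathrm C\beta\mathrm E_M$, Morris's integral [16] gives

$$
\mathbb E|X_M(1)|^{2b}=\prod_{j=0}^{M-1}\frac{\Gamma(1+\beta j/2)\,\Gamma(1+2b+\beta j/2)}{\Gamma(1+b+\beta j/2)^2}.
$$

The logarithm of the $j$th factor is the integral of $(\log\Gamma)''(1+\beta j/2+p+q)$ over $p,q\in[0,b]$, and $(\log\Gamma)''(y)\le y^{-1}+y^{-2}$. Thus $\mathbb E|X_{N-n}(1)|^{\beta n}\le e^{Cn^2}(N/n)^{\beta n^2/2}$. Also $Z_{N-n}/Z_N\le C^nN^{-\beta n/2}$. By Hölder's inequality, the $n$-point correlation function on a unit interval satisfies

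$$
\rho_n\le\frac{Z_{N-n}}{Z_N}\Big(\frac{2\pi}N\Big)^{\beta n(n-1)/2}\mathbb E|X_{N-n}(1)|^{\beta n}\le e^{Cn^2}n^{-\beta n^2/2}.
$$

The case $n=2$ proves the second claim. In general we obtain $\mathbb P(\mathcal N(1)\ge n)\le Ce^{-cn^2}$.

We next use the following representation [10, 19]. Let $\gamma_j$ be independent and rotation invariant in the unit disk, with $\mathbb P(|\gamma_j|^2>y)=(1-y)^{\beta(j+1)/2}$. Set

$$
\vartheta_0=\theta,\qquad \vartheta_{j+1}=\vartheta_j+\theta+2\,\mathrm{Im}\log\frac{1-\gamma_j}{1-\gamma_je^{i\vartheta_j}} .
$$

For every $M$, the number of $\mathrm C\beta\mathrm E_M$ eigenphases in $(0,\theta]$ has the law of a variable within 1 of $\vartheta_{M-1}/2\pi$.

For $1\le\ell\le N$ take $\theta=2\pi\ell/N$ and $M=\lfloor N/\ell\rfloor$. Since $\theta\le2\pi/M$, the variable $\vartheta_{M-1}$ has a uniform Gaussian tail. The later increments $\vartheta_{j+1}-\vartheta_j-\theta$ are martingale differences bounded by $2\pi|\gamma_j|$. They are therefore conditionally sub-Gaussian with variance parameter $C/(j+1)$, and

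$$
\mathbb P(|\mathcal N(\ell)-\ell|>t)\le Ce^{-ct^2/\log(2+\ell)} .
$$

Periodicity and the bound on $\mathcal N(1)$ extend this to all $\ell>0$.

Finally, for $j>0$, $\mathbb P(|u_j|>t)$ is the expected number of levels in $(0,1]$ whose distance to their $j$th successor differs from $j$ by more than $t$. If such a level exists, the count in $(1,j+t]$ or in $(0,j-t+1]$ differs from its mean by at least $t-1$. Apply Cauchy–Schwarz with $\mathbb E\mathcal N(1)^2\le C$, and use reflection for $j<0$. ∎

Define

$$
\mathcal G(K)=\{|u_j|\le K\langle j\rangle^{1/10}\text{ for all }j\},\qquad \mathcal T=\mathcal G(1)\cap\{s_1\ge1/k\}.
$$

For large $k$, a union bound gives

$$
\mathbb P\big(\mathcal G(\sqrt k)^c\big)\le e^{-k^{7/6}},\qquad \mathbb P(\mathcal T^c)=o(1).
\tag{4}
$$

Next we compute the cost of a slow deformation. With $\hat\psi(\xi)=\int\psi(t)e^{-2\pi i\xi t}dt$, put

$$
\|\psi\|^2=\int|\xi|\,|\hat\psi|^2d\xi,\qquad \|w\|_-^2=\int|\xi|^{-1}|\hat w|^2d\xi .
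$$

Let $f_k\to f$ locally uniformly, set $v(x)=\sqrt k\,f_k(x/k)$, and suppose that

$$
\tau(x,y):=\frac{v(x)-v(y)}{x-y}\quad\text{satisfies}\quad|\tau(x,y)|\le\frac{Ck^{3/2}}{\langle x\rangle\langle y\rangle}.
\tag{5}
$$

For example, this holds for uniformly Lipschitz $f_k$ with a common compact support. We move every level by the map

$$
\Phi(x)=x+\sum_{m\in\mathbb Z}\big(v(x+mN)-v(mN)\big).
$$

By Eq. (5), $\Phi$ fixes 0 and commutes with translation by $N$. Moreover $\Phi'=1+O(k^{-1/2})$ and $|\Phi(x)-x|\le C\sqrt k$. On $\mathcal G(\sqrt k)$ we have $\sum_{j=1}^{N-1}|\log\Phi'(x_j)|=O(\sqrt k)$, so the Jacobian in any subset of the coordinates is $e^{o(k)}$.

**Lemma 2.** *(a) Uniformly on $\mathcal G(2)$,*

$$
H(\Phi x)=H(x)+\tfrac k4\|f'\|_-^2+o(k).
$$

*(b) Let $\psi\in C^4(\mathbb R)$ be supported in $[0,1]$, and define $f_k=f$ by $\hat f=i\,\mathrm{sgn}(\xi)\hat\psi/(\pi\beta)$. Then Eq. (5) holds, and uniformly on $\mathcal G(\sqrt k)$,*

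$$
\beta H(\Phi x)=\beta H(x)-\Lambda_\psi+k\|\psi\|^2/\beta+o(k),
\tag{6}
$$

*where*

$$
\Lambda_\psi=\sqrt k\sum_{j=1}^k\psi_j(s_j-1),\qquad \psi_j=k\int_{(j-1)/k}^{j/k}\psi .
$$

*Proof.* Apply Eq. (3) with $\nu=\sum_m\tau(x_i+mN,x_j+mN)=O(k^{-1/2})$. In the sum of $\nu^2$ over pairs, products of terms with different $m$ contribute at most

$$
Ck^3\sum_{m\ne0}\Big(\sum_i\frac1{\langle i\rangle\langle i+mN\rangle}\Big)^2\le \frac{Ck^3\log^2N}{N^2}=o(1).
$$

The other terms form a Riemann sum, dominated by means of Eq. (5), for

$$
\iint\Big(\frac{f(t)-f(t')}{t-t'}\Big)^2dt\,dt'=\|f'\|_-^2 .
$$

Therefore, with the sum now over all pairs of integers,

$$
H(\Phi x)-H(x)=\sum_{i<j}\tau(x_i,x_j)z_{ij}+\frac k4\|f'\|_-^2+o(k).
\tag{7}
$$

Since $\sum_{j\ne i}(\langle j\rangle|i-j|)^{-1}\le C\langle i\rangle^{-1}\log\langle i\rangle$, on $\mathcal G(K)$ we have

$$
\sum_{i<j}\frac{|z_{ij}|}{\langle i\rangle\langle j\rangle}\le CKk^{-9/10}\log k .
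\tag{8}
$$

Together with Eq. (5), this proves (a).

In (b), $f$ is a multiple of the Hilbert transform of $\psi$, so $|f^{(r)}(t)|\le C(1+|t|)^{-1-r}$ for $r\le2$. Treating separately the cases in which $|x-y|$ is smaller or larger than $\frac12\max(\langle x\rangle,\langle y\rangle)$, we obtain Eq. (5) and

$$
|\partial_y\tau(x,y)|\le Ck^{3/2}\langle x\rangle^{-1}\langle y\rangle^{-2}.
\tag{9}
$$

As $|u_j|\le k^{-2/5}\langle j\rangle$, Eqs. (8) and (9) allow us to replace $\tau(x_i,x_j)$ by $\tau(i,j)$ in Eq. (7), with error $O(k^{7/10}\log k)$. The sum becomes

$$
\sum_iu_i\sum_{d\ge1}q_i(d),\qquad q_i(d)=\frac{\tau(i,i-d)-\tau(i,i+d)}d=\frac{2v(i)-v(i-d)-v(i+d)}{d^2}.
$$

Split the range at $d=\langle i\rangle/2$. Equations (5) and (9) bound both $\sup|q_i|$ and the variation of $q_i$ on $[1,\infty)$ by $C\sqrt k\,\langle i\rangle^{-2}\log\langle i\rangle$. Replacing the sum over $d$ by an integral thus costs $O(k^{1/10}\log k)$ in total.

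The integral acts on $v$ as the Fourier multiplier $2\pi^2|\xi|$, so $\int_0^\infty q_i=\psi'(i/k)/(\beta\sqrt k)$. Summation by parts now identifies the sum in Eq. (7) as $-\Lambda_\psi/\beta+o(k)$. Finally, $\|f'\|_-^2=4\|\psi\|^2/\beta^2$. ∎

The last ingredient is the microscopic cost. Call an index *inner* if it is congruent to one of $1,\dots,k-1$ modulo $N$, and *outer* otherwise. Write $\omega=(x_k,\dots,x_{N-1})$ and $L=x_k$. Split $H=H_{\rm in}+H_{\rm out}(\omega)$, where $H_{\rm in}$ collects the terms involving an inner index. Let $\bar x$ be the configuration with the same $\omega$ and with $\bar x_j=jL/k$ for $0\le j\le k$.

**Lemma 3.** *(a) If $x\in\mathcal T$, then $\bar x\in\mathcal G(2)$ and $H_{\rm in}(\bar x)=o(k)$. Uniformly in $\omega$,*

$$
\int \mathbf 1_{\mathcal T}\,e^{-\beta H_{\rm in}}\,dx_1\cdots dx_{k-1}\le e^{-ak+o(k)} .
$$

*(b) Fix $C_0$. At every $x\in\mathcal G(C_0\sqrt k)$, the conditional density of $(x_1,\dots,x_{k-1})$ given $\omega$ is at most $e^{ak+o(k)}$.*

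*Proof of (a).* Let $\hat x$ be the $k$-periodic configuration with $\hat x_j=kx_j/L$ for $0\le j\le k$. Let $H^{(k)}$ denote Eq. (2) with $N=k$. Since $k/L-1=O(k^{-9/10})$, Eq. (3) shows that rescaling changes the terms with $0\le i<j\le k$ by $O(k^{1/5}\log k)$ in total. All these pairs occur in $H_{\rm in}$ except $(0,k)$, whose term in $H^{(k)}$ vanishes.

The remaining pairs of $H^{(k)}$ have $i<k<j$, and there are at most $\min(d,k)$ of them with $j-i=d$. They satisfy $|\hat z_{ij}|\le Ck^{1/10}/d$ and $\hat x_j-\hat x_i\ge1/(2k)$. Use $V\le C'k^{1/10}$ when $d\le2Ck^{1/10}$, and $V(z)\le z^2$ otherwise. This gives

$$
H^{(k)}(\hat x)\le H_{\rm in}(x)+O(k^{3/10}).
$$

The integral bound follows, because $\int e^{-\beta H^{(k)}}=1/M_k$ and the Jacobian $(L/k)^{k-1}$ is $e^{o(k)}$.

Clearly $\bar x\in\mathcal G(2)$. Its pairs within $[0,k]$ contribute $O(k^{1/5})$. The other pairs of $H_{\rm in}(\bar x)$ have separation at least $1/2$ and $|z|\le C(k+d)^{1/10}/d$. The same count bounds their contribution by $O(k^{3/10})$.

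*Proof of (b).* The conditional density is largest at the minimizer of $H_{\rm in}$ for the given $\omega$, which from now on we call $x$. We first show that $x$ is close to a lattice, and then insert thermal fluctuations around it.

For inner $i$, equilibrium reads $\sum_{j\ne i}(x_j-x_i)^{-1}=0$, with symmetric summation. Equivalently,

$$
\sum_{j\ne i}\frac{u_i-u_j}{(x_j-x_i)(j-i)}=0,
$$

and all denominators here are positive. Choose $i\in[1,k-1]$ maximizing $u_i$, and suppose that $u_i$ exceeds a large multiple of $k^{3/5}$. Negative terms then come only from outer $j$ with $|j|>3k$, and they total at least $-Ck^{-2/5}$. The terms with $2k\le j\le3k$ total at least $cu_i/k$. Hence $u_i\le Ck^{3/5}$. The minimum is treated likewise, so $x\in\mathcal G(C\sqrt k)$.

Put

$$
\Pi(\zeta)=\prod_{j=0}^{N-1}\sin\frac{\pi(\zeta-x_j)}N,\qquad S=\frac{\Pi'}{\Pi}=\sum_{j\in\mathbb Z}\frac1{\zeta-x_j},\qquad Q=-\frac{\Pi''}\Pi=-S'-S^2 .
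$$

Equilibrium says that $\Pi''$ vanishes at the inner levels, so $Q$ is analytic in $0<\mathrm{Re}\,\zeta<L$. The counting function of $x$ differs from $t$ by $O(\sqrt k\langle t\rangle^{1/10})$. For $|\zeta|\le2k$ and $h=|\mathrm{Im}\,\zeta|>0$, integration by parts therefore gives $S=\mp i\pi+O(k^{3/5}/h)$ and $S'=O(k^{3/5}/h^2)$. Thus

$$
|Q-\pi^2|\le C\big(k^{3/5}/h+k^{6/5}/h^2\big).
$$

Let $R=k^{4/5}$ and $t\in[2R,L-2R]$. On the circle $|\zeta-t|=R$ we have $|(\zeta-t)^2-R^2|=2Rh$. The maximum principle for $(Q-\pi^2)((\zeta-t)^2-R^2)^2$ gives $|Q(t)-\pi^2|\le Ck^{-1/5}$. By Sturm comparison for $\Pi''+Q\Pi=0$, the levels in $[2R,L-2R]$ are at least $\lambda=1-Ck^{-1/5}$ apart.

Now set $p=\lceil4R\rceil$ and $n=k-2p$. Let $\hat u$ be the displacements of a $\mathrm C\beta\mathrm E_n$ sample. Define an $N$-periodic sequence by $\eta_j=\lambda\hat u_{j-p}$ on the block $p\le j\le p+n$, and $\eta_j=0$ in the rest of the period. Then $x+\eta$ is ordered. Since $\mathbb E\eta_j=0$, Eq. (3) gives

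$$
\mathbb EH_{\rm in}(x+\eta)-H_{\rm in}(x)=\sum\mathbb EV(\nu_{ij}),\qquad\nu_{ij}=\frac{\eta_j-\eta_i}{x_j-x_i}.
$$

For pairs within the block, $\nu_{ij}$ is $\hat z_{i-p,j-p}$ multiplied by a factor in $(0,1]$. These pairs contribute at most $\mathbb EH^{(n)}$.

Up to periodicity and exchange of indices, any other nonzero term has $i$ in the interior of the block and $j$ outside it. There are at most $2\min(d,k)$ such pairs with $|j-i|=d$. They satisfy $|x_j-x_i|\ge d/2$, by the spacing bound if $d\le R$ and by $x\in\mathcal G(C\sqrt k)$ otherwise. The two spacings adjoining the block are unchanged, so $1+\nu_{ij}\ge c/(k+d)$ and hence $V(\nu_{ij})\le C\nu_{ij}^2\log(k+d)$. Lemma 1 gives $\mathbb E\eta_j^2\le C\log k$. Consequently,

$$
\mathbb EH_{\rm in}(x+\eta)\le H_{\rm in}(x)+\mathbb EH^{(n)}+O(\log^3k).
\tag{10}
$$

It remains to randomize the other $2p$ inner coordinates. Obtain $x^\flat$ from $\bar x$ by adding independent uniform variables on $[-\frac14,\frac14]$ to these coordinates. Crudely, $H_{\rm in}(x^\flat)\le Ck^3$. By convexity, the configuration

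$$
X=(1-k^{-3})(x+\eta)+k^{-3}x^\flat
$$

satisfies $H_{\rm in}(X)\le H_{\rm in}(x+\eta)+C$. Its inner coordinates have differential entropy

$$
\mathrm{Ent}(X)=\mathrm{Ent}(\hat u)-O(k^{4/5}\log k)=-\log M_n+\beta\,\mathbb EH^{(n)}-o(k).
$$

Jensen's inequality and Eq. (10) yield

$$
\log\int e^{-\beta H_{\rm in}}\,dx_1\cdots dx_{k-1}\ge\mathrm{Ent}(X)-\beta\,\mathbb EH_{\rm in}(X)\ge-\beta H_{\rm in}(x)-ak-o(k),
$$

which is the claim. ∎

*3. Variational formula for the orderings.* Let $\mathcal H$ be the Hilbert space of real $\psi\in H^{1/2}(\mathbb R)$ that vanish outside $[0,1]$, with norm $\|\cdot\|$. Let $\mathcal H_0$ be its subspace $\int\psi=0$. For $\psi\in\mathcal H_0$ set

$$
g_\psi(y)=\int_y^1\psi,\qquad g^\sharp_\psi(y)=\max_{E\subset[0,1],\ |E|=1-y}\int_E\psi .
$$

The logarithm of a nonpositive number is taken to be $-\infty$. Define

$$
\kappa_\uparrow=\sup_{\psi\in\mathcal H_0,\ \|\psi\|=1}\exp\int_0^1\log g_\psi,\qquad
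\kappa_*=\sup_{\psi\in\mathcal H_0,\ \|\psi\|=1}\exp\int_0^1\log g_\psi^\sharp .
\tag{11}
$$

Both are finite, since $\|\cdot\|$ controls the $L^2$ norm on $\mathcal H$.

**Theorem 1.** *Fix $\beta>0$. Both formulas in Eq. (1) hold as $k\to\infty$, uniformly in $k^2\le N\le\infty$. Moreover,*

$$
0.1953<\kappa_\uparrow<0.1960,\qquad\kappa_*>0.2296 .
\tag{12}
$$

*In particular, $\min_\sigma P_k(\sigma)<0.86^kP_k(\mathrm{id})$ for all large $k$.*

For the proof, put $J_\uparrow(\psi)=\|\psi\|^2/\beta-\int\log g_\psi$, and define $J_*$ in the same way with $g_\psi^\sharp$. Optimizing over multiples of $\psi$ gives $\inf J=\frac12\log(2e/\beta)-\log\kappa$ in both cases. By Stirling's formula, Eq. (1) says that

$$
\frac1k\log\big(k^{3k/2}P_k(\mathrm{id})\big)\to a+\inf J_\uparrow,\qquad
\frac1k\log\big(k^{3k/2}\min_\sigma P_k(\sigma)\big)\to a+\inf J_* .
\tag{13}
$$

**Upper bound.** Take $\psi$ as in Lemma 2(b), and let $p_{\rm out}$ be the marginal density of $\omega$. For $x\in\mathcal G(\sqrt k)$, use Eq. (6) and apply Lemma 3(b) at $\Phi x$. This gives

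$$
M_Ne^{-\beta H(x)}\le e^{k(a+\|\psi\|^2/\beta)+o(k)}\,e^{-\Lambda_\psi}\,p_{\rm out}(\Phi\omega).
$$

Integrate, using the Jacobian estimate and Eq. (4). For every event $A$ depending on $s_1,\dots,s_k$, we obtain

$$
\mathbb P(A)\le e^{-k^{7/6}}+e^{k(a+\|\psi\|^2/\beta)+o(k)}\sup_L\int_{A\cap\{\sum s_j=L\}}e^{-\Lambda_\psi}\,ds_1\cdots ds_{k-1}.
\tag{14}
$$

Suppose that $\int\psi=0$ and that the spacings have ordering $\sigma$. Let $y_m>0$ be the difference between the spacings of ranks $m+1$ and $m$. At fixed $L$,

$$
ds_1\cdots ds_{k-1}=\frac{dy_1\cdots dy_{k-1}}k,\qquad
\Lambda_\psi=k^{3/2}\sum_{m=1}^{k-1}G_my_m,\qquad G_m=\frac1k\sum_{\sigma(j)>m}\psi_j .
\tag{15}
$$

If all $G_m$ are positive, it follows that

$$
P_k(\sigma)\le e^{-k^{7/6}}+k^{-3k/2}\exp\Big(ka+\frac k\beta\|\psi\|^2-\sum_m\log G_m+o(k)\Big).
\tag{16}
$$

For $\sigma=\mathrm{id}$ we have $G_m=g_\psi(m/k)$. The functional $J_\uparrow$ is strictly convex, coercive, and lower semicontinuous, so it has a unique minimizer $\psi_\beta$. Contract the support of $g_{\psi_\beta}$ slightly, mollify, and add $\epsilon(t(1-t))_+^6$. Let the contraction and mollification disappear first, and then let $\epsilon\to0$. This produces admissible functions $\psi$ with

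$$
\psi\to\psi_\beta\text{ in }\mathcal H,\qquad J_\uparrow(\psi)\to J_\uparrow(\psi_\beta).
\tag{17}
$$

For each of them the added term ensures that the Riemann sums of $\log g_\psi$ converge. Equation (16) gives the first upper bound in Eq. (13).

For the second, take a nonzero smooth $\psi\in\mathcal H_0$ and let $\sigma$ rank the numbers $\psi_j$. Then $G_m$ is the value at $m/k$ of $g^\sharp$ for the step function with values $\psi_j$. The function $g_\psi^\sharp$ depends continuously, in the uniform norm, on $\psi\in L^1$. It is concave, and so is at least $2g^\sharp_\psi(\frac12)\min(y,1-y)$. Hence $k^{-1}\sum\log G_m\to\int\log g^\sharp_\psi$, and $J_*$ is continuous away from 0. Smooth functions are dense in $\mathcal H_0$, so the second upper bound follows.

**Lower bound.** Let $\sigma_k$ be any sequence of orderings. Passing to a subsequence, we may assume that $k^{-1}\sum_j\delta_{(j/k,\sigma_k(j)/k)}$ converges to a measure $\mu(dt,dy)$ with uniform marginals, a permutation limit in the sense of Ref. [20]. For $F\in C^1[0,1]$ with $F'>0$ and for $\psi\in\mathcal H$, set

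$$
w_F(t)=\int F(y)\,\mu(dy\,|\,t),\qquad
\mathcal L(F,\psi)=1+\int_0^1\log F'-\int_0^1w_F\psi+\frac{\|\psi\|^2}\beta .
$$

Let $B$ be any event depending only on spacings $s_j$ with $\mathrm{dist}(j,N\mathbb Z)\ge k^{3/2}$. We claim that for fixed $F$ and $\epsilon>0$, and all large $k$, uniformly in $B$,

$$
\mathbb P(\text{ordering }\sigma_k,\ B)\ge k^{-3k/2}\exp\Big(k\big(a+\inf_\psi\mathcal L(F,\psi)-\epsilon\big)\Big)\,\mathbb P(\mathcal T\cap B).
\tag{18}
$$

First, there is a compactly supported Lipschitz function $f$ with $f'=w_F$ on $[0,1]$ and

$$
\frac\beta4\|f'\|_-^2\le\sup_{\psi\in\mathcal H}\Big(\int w_F\psi-\frac{\|\psi\|^2}\beta\Big)+\frac\epsilon2 .
\tag{19}
$$

To see this, start from any compactly supported Lipschitz $f_0$ with $f_0'=w_F$ on $[0,1]$. We may add to $f_0'$ any mean-zero function in $C_c^\infty(\mathbb R\setminus[0,1])$. The dual of the norm $\|\cdot\|_-$ is $\|\cdot\|$ on functions modulo constants. An element of the dual annihilates all these additions exactly when it is constant outside $[0,1]$, that is, when it is represented in $\mathcal H$. The infimum of $\|f'\|_-$ is therefore $\sup\{\int w_F\psi:\psi\in\mathcal H,\ \|\psi\|\le1\}$, which gives Eq. (19).

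Next, let $Y$ be the set of $y\in(0,\infty)^{k-1}$ such that

$$
\max_m\Big|\sqrt k\sum_{l\le m}y_l-F(m/k)+F(0)\Big|\le\delta_k ,
$$

where $\delta_k\to0$ sufficiently slowly. Independent exponential variables with means $k^{-3/2}F'(m/k)$ lie in $Y$ with probability tending to 1. The law of large numbers for their log-density then gives

$$
|Y|\ge k^{-3k/2}\exp\Big(k+k\int\log F'+o(k)\Big).
\tag{20}
$$

Let $\Omega$ be the set of outer data of configurations in $\mathcal T\cap B$, and let $\Phi$ be the deformation defined by $f$. For $(\omega,y)\in\Omega\times Y$, let $x'$ be the configuration with outer data $\Phi\omega$, ordering $\sigma_k$, and sorted differences $y$. It belongs to $B$, because $\Phi$ leaves distant spacings unchanged.

Since $\int w_F=\int F$, we have $x_k'=k+\sqrt k\int F+o(\sqrt k)$. Thus, uniformly in $1\le j\le k$, $\omega$, and $y$,

$$
\sqrt k\,(s_j'-1)=F(\sigma_k(j)/k)+o(1),\qquad \frac{x'_j-j}{\sqrt k}=f(j/k)-f(0)+o(1).
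$$

Define $f_k=f$ outside $[0,L/k]$. Inside this interval, interpolate linearly between the values $f_k(\bar x_j/k)=f(0)+(x'_j-\bar x_j)/\sqrt k$. The $f_k$ are uniformly Lipschitz and converge uniformly to $f$, and their deformation maps $\bar x$ to $x'$. Lemmas 2(a) and 3(a) give

$$
H(x')=H_{\rm out}(\omega)+\tfrac k4\|f'\|_-^2+o(k).
$$

The map $(\omega,y)\mapsto x'$ is injective with Jacobian $e^{o(k)}$. The left side of Eq. (18) is therefore at least

$$
|Y|\,e^{-\beta k\|f'\|_-^2/4+o(k)}\,M_N\int_\Omega e^{-\beta H_{\rm out}}d\omega .
$$

By Lemma 3(a), $M_N\int_\Omega e^{-\beta H_{\rm out}}d\omega\ge e^{ak+o(k)}\,\mathbb P(\mathcal T\cap B)$. Together with Eqs. (19) and (20), this proves Eq. (18).

**Matching the bounds.** We use the minimax theorem in the following form [21]. Suppose a real function is concave in its first variable, which ranges over a convex set, and convex with weakly compact sublevel sets in its second. Then $\sup\inf=\inf\sup$. The function $\mathcal L$ satisfies these hypotheses.

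Adding constants to $F$ shows that $\sup_F\mathcal L=+\infty$ unless $\psi\in\mathcal H_0$. For $\psi\in\mathcal H_0$,

$$
\int w_F\psi=\int_0^1F'G,\qquad G(y)=\int_0^1\psi(t)\,\mu\big((y,1]\,\big|\,t\big)\,dt .
$$

The function $G$ is continuous. Taking $F'=1/\max(G,\delta)$ and letting $\delta\to0$ gives

$$
\sup_F\mathcal L(F,\psi)\ge\|\psi\|^2/\beta-\int\log G .
$$

The weight $\mu((y,1]\,|\,t)$ lies in $[0,1]$ and has integral $1-y$, so $G\le g_\psi^\sharp$. For the identity ordering, $G=g_\psi$. Hence $\sup_F\inf_\psi\mathcal L$ is at least $\inf J_*$ in general, and at least $\inf J_\uparrow$ for the identity. Equation (18), with $B$ the whole space, completes the proof of Eq. (13).

**Values of the constants.** Write $2t-1=\cos\theta$. The classical identity $(-d^2/dx^2)^{1/2}\sin n\theta=n\sin n\theta/\sin\theta$ holds for $x=\cos\theta\in(-1,1)$ when $\sin n\theta$ is extended by zero. It gives

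$$
\psi=\sum_n b_n\sin n\theta\quad\Longrightarrow\quad\|\psi\|^2=\frac14\sum_n nb_n^2 .
$$

We also use $\exp\int_0^1\log\sin\theta\,dt=2/e$.

For the trial function $g_\psi=\sin^{8/3}\theta$, the Weber–Schafheitlin integral gives

$$
\|\psi\|^2=\frac{72}{5\pi}\frac{\Gamma(7/3)^2}{\Gamma(5/6)^2}<5.1 .
$$

Hence $\kappa_\uparrow\ge(2/e)^{8/3}/\sqrt{5.1}>0.1953$.

Conversely, let $\|\psi\|=1$ and $g_\psi\ge0$. Put $I_m=m^{-1}\int_0^\pi\sin^{-5/3}\theta\,\sin m\theta\,d\theta$. Jensen's inequality and Cauchy–Schwarz give

$$
\Big(\frac e2\Big)^{8/3}\exp\int\log g_\psi\le\int_0^1\frac{g_\psi\,dt}{\sin^{8/3}\theta}
=\frac18\sum_{n\text{ even}}b_n(I_{n-1}-I_{n+1})
\le\frac14\Big(\sum_{n\text{ even}}\frac{(I_{n-1}-I_{n+1})^2}n\Big)^{1/2}.
$$

Here, for odd $m$,

$$
I_1=\frac{\sqrt\pi\,\Gamma(1/6)}{\Gamma(2/3)}<7.286,\qquad \frac{I_{m+2}}{I_m}=\frac{m(3m+5)}{(m+2)(3m+1)} .
$$

In the last sum, the terms with $n\le12$ total less than $0.05934\,I_1^2$. For $n\ge14$ we have $0<I_{n-1}-I_{n+1}\le2I_{13}/(3n)$ and $I_{13}<0.4065\,I_1$, so the tail is less than $0.00011\,I_1^2$. This gives $\kappa_\uparrow<0.1960$.

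Finally, $\psi=\sqrt2\sin2\theta$ has norm 1. Its $g^\sharp_\psi$ is symmetric about $\frac12$ and equals $\sqrt2\,y(1-4y^2/3)$ for $y\le\frac12$. Thus

$$
\kappa_*\ge2^{-1/2}\exp\Big(-1+\int_0^1\log(1-v^2/3)\,dv\Big)>0.2296 .
$$

This completes the proof of Theorem 1. ∎

We write $C_\beta=B_\beta/\kappa_\uparrow$. For the GUE, Eq. (12) gives $1.876<C_2<1.884$.

*4. Shape and length of monotone runs.* As a first application we describe a spectrum conditioned on a long run. Let $\psi_\uparrow=\sqrt{2/\beta}\,\psi_\beta$ be the unit-norm maximizer for $\kappa_\uparrow$, and put $g=g_{\psi_\uparrow}$. By uniqueness, $g(1-t)=g(t)$.

The function $g$ is positive on $(0,1)$. Indeed, varying it by a nonnegative $h\in C_c^\infty(0,1)$ gives $\int h/g\le(\psi_\uparrow,-h')_{\mathcal H}$, so $1/g$ is locally integrable. On the other hand, Cauchy–Schwarz in $H^{\pm1/2}$ gives

$$
|g(t)-g(t')|\le C|t-t'|\sqrt{\log(2/|t-t'|)},
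$$

so $1/g$ could not be integrable near an interior zero.

Variations of both signs are therefore allowed, and the inequality becomes an equality. With the symmetry of $g$, it yields

$$
(\psi_\uparrow,\chi)_{\mathcal H}=\int W\chi\quad\text{for }\chi\in C_c^\infty(0,1),\qquad W(t)=\int_{1/2}^t\frac{dt'}{g(t')}.
\tag{21}
$$

In particular $g$, extended by zero, solves $g\,(-d^2/dt^2)^{3/2}g=2\pi$ on $(0,1)$.

**Theorem 2.** *Fix $\beta>0$ and condition on $s_1<\dots<s_k$. As $k\to\infty$ with $k^2\le N\le\infty$, the following limits hold in probability.*

*(i) For every $t\in(0,1)$, $\ \sqrt{\beta k/2}\,(s_{\lceil tk\rceil}-1)\to W(t)$.*

*(ii) The empirical distribution of the rescaled gap ratios*

$$
\sqrt{\beta/2}\;k^{3/2}g(j/k)\,(r_j-1),\qquad1\le j<k,
$$

*converges weakly to the exponential law of mean 1.*

*Proof.* Fix $\chi\in C_c^\infty(0,1)$ and $\delta>0$. Consider the event that the spacings increase and

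$$
\Lambda_\chi/k\ge\tfrac2\beta(\psi_\beta,\chi)_{\mathcal H}+\delta .
$$

Apply Eq. (14) to this event with the test function $\psi+\epsilon\chi$, and let $\psi\to\psi_\beta$ as in Eq. (17). After division by $P_k(\mathrm{id})$, the exponential rate is at most $\epsilon^2\|\chi\|^2/\beta-\epsilon\delta$, which is negative for small $\epsilon$. The same holds for $-\chi$. By Eq. (21), $\Lambda_\chi/k\to\sqrt{2/\beta}\int W\chi$ in conditional probability. The spacings are monotone and $W$ is continuous, so testing just to the left and right of $t$ proves (i).

Under the normalized weight $e^{-\Lambda_\psi}$ in Eq. (15), the variables $k^{3/2}g_\psi(m/k)y_m$ are independent standard exponentials. By the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical distribution function deviates from the exponential one by more than $\delta$ with probability at most $Ce^{-2k\delta^2}$. Choose $\psi$ in Eq. (17) with $J_\uparrow(\psi)<\inf J_\uparrow+\delta^2$. Equation (14) then shows that this deviation has conditional probability tending to zero.

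We may also make $g_\psi$ as close as we wish to $\sqrt{\beta/2}\,g$ in the uniform norm. Finally, $r_j-1=y_j/s_j$, and by (i) we have $s_j\to1$ uniformly for $\delta k\le j\le(1-\delta)k$. Letting $\delta\to0$ proves (ii). ∎

The second application concerns a single large spectrum.

**Theorem 3.** *Fix $\beta>0$, and let $\ell_N$ be the largest number of cyclically consecutive increasing spacings in $\mathrm C\beta\mathrm E_N$. As $N\to\infty$, in probability,*

$$
\frac{\frac32\log(\ell_N!)-\log N}{\ell_N}\to\log C_\beta,\qquad
\frac{\ell_N\log\log N}{\log N}\to\frac23 .
$$

*Proof.* Put $\Psi(k)=\frac32\log k!-k\log C_\beta$ and fix $\epsilon>0$. Choose integers $k_\pm\to\infty$ with

$$
\Psi(k_\pm)=\log N\pm\epsilon k_\pm+O(\log k_\pm).
$$

Both are asymptotic to $\frac23\log N/\log\log N$. Theorem 1 and a union bound give $\mathbb P(\ell_N\ge k_+)\le Ne^{-\Psi(k_+)+o(k_+)}\to0$.

Now take $k=k_-$ and $n=\lfloor N/k^2\rfloor$. For $0\le i<n$, let $A_i$ be the event $s_{ik^2+1}<\dots<s_{ik^2+k}$. Let $D_i$ be the event that no $A_{i'}$ with $i'\ne i$ occurs. The events $A_i\cap D_i$ are disjoint, and each $D_i$ contains $\{\ell_N<k\}$. After a cyclic shift, Eq. (18) applies with $B=D_i$. With a nearly optimal $F$ it gives

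$$
1\ge\sum_i\mathbb P(A_i\cap D_i)\ge n\,e^{-\Psi(k)-\epsilon k/2}\big(\mathbb P(\ell_N<k)-\mathbb P(\mathcal T^c)\big).
$$

The prefactor tends to infinity, so $\mathbb P(\ell_N<k_-)\to0$ by Eq. (4). Thus $k_-\le\ell_N<k_+$ with probability tending to 1. Since $\Psi$ is eventually increasing and $\epsilon$ is arbitrary, both limits follow. ∎

We close with a remark on the Riemann $\zeta$ function. If the consecutive spacings of its zeros follow the GUE law, as conjectured, then the limiting frequency of $k$ increasing spacings is $(C_2+o(1))^k(k!)^{-3/2}$. The analogue of Theorem 3 for the zeros would need uniformity in $k$, which that conjecture does not supply. Closed forms for $\kappa_\uparrow$ and $\kappa_*$, and the shape of the rarest ordering, remain to be found.
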